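\documentclass{article}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\dt}{\delta t}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Sharp limits on diffusion matrix estimation\\ from finitely spaced snapshots with Lipschitz drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Population snapshots with velocities determine a constant diffusion matrix in the limit of closely spaced time points.
Forrow, who proved this, asked whether any estimator is consistent at a fixed spacing $\dt$.
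We show that in general none is, even in one dimension with an exactly known drift.
For every $\dt$ we construct a smooth potential of arbitrarily small curvature and an initial population from which two different constant diffusivities produce exactly the same second snapshot.
We then find the size of this obstruction for small $\dt$, assuming fixed bounds on the Lipschitz constant of the known drift, the constant diffusion matrix, and the initial fourth moment.
For the worst drift, the minimax error from two snapshots of $n$ cells has order $\min\{1,\ \dt/\log^3(1/\dt)+1/(\dt\sqrt n)\}$.
With three equally spaced snapshots and time-dependent drifts allowed, the largest isotropic diffusivity that can be confused with another has order $\dt^3$. Infinitely many such snapshots do not reduce this order.
\end{abstract}

\section{Introduction}

Single-cell sequencing destroys the cells it measures, so a time course records a sequence of populations and no individual paths.
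The level of intrinsic noise, which controls how early a cell's fate is decided, must be inferred from the way the population changes.
If the drift is known from velocity measurements, this looks easy: any spreading that the drift does not explain should be due to diffusion.

Forrow~\cite{Forrow} turned that idea into an estimator of the mean diffusion matrix.
With exact velocities and $n$ cells at each of two times $\dt$ apart, its error is
\begin{equation}
    O(\dt)+O_p\left(\frac{1}{\dt\sqrt n}\right)
    \label{e:forrow}
\end{equation}
under moment and smoothness assumptions.
He left open whether another estimator could be consistent without sending $\dt$ to zero.
The first term in Eq.~\eqref{e:forrow} comes from an Euler step, so one might expect to remove it by solving the dynamics exactly.
This paper shows that the snapshots themselves can lack the necessary information, even when the only unknown is a single number, and determines how much can be missing.

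\subsection{Background}

We consider the stochastic differential equation (SDE)
\begin{equation}
    \dd X_t=v(X_t,t)\dd t+\sqrt{2\D}\dd B_t,\qquad X_0\sim p_0,
    \label{e:SDE}
\end{equation}
in $\R^d$ with a constant diffusion matrix $\D\succeq0$. The law of $X_t$ solves
\begin{equation}
    \partial_tp=\nabla\cdot(\D\nabla p-vp).
    \label{e:FP}
\end{equation}

Weinreb et al.~\cite{Weinreb} described what one snapshot cannot reveal, and Lavenant et al.~\cite{Lavenant} recovered gradient dynamics from marginals when $\D$ is given.
Since Forrow's paper, several results have identified $v$ and $\D$ together from marginals observed continuously in time.
They cover generic linear SDEs~\cite{GuanLinear}, gradient flows with isotropic noise out of equilibrium~\cite{GuanGradient}, and smooth autonomous elliptic SDEs with generic initial densities~\cite{YuLi}.
For gradient flows, three distinct marginals at random times also suffice, almost surely, to select among countably many candidates~\cite{GuanGradient}.
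These results do not give a worst-case guarantee at a prescribed spacing.

Two obstructions at finite spacing are familiar.
The first is that an unknown time-dependent coefficient can vary unseen between observations. This underlies the temporal lower bounds for velocity estimation in~\cite{LiChengWong}.
The second is aliasing in linear systems~\cite{Phillips}. For example, half a rotation of the plane between snapshots averages $\D$ over all directions.
Neither applies to a constant scalar $\D$ with known drift.
In particular, for any linear drift the covariance of $X_{\dt}$ increases strictly with a scalar $\D$.

Our examples rely on a nonlinear effect. Small ripples in the drift cause a net displacement that depends on the diffusivity.
For traveling waves this is the stochastic Stokes drift of Jansons and Lythe~\cite{JansonsLythe}.
We make the displacement cancel a change of diffusivity exactly at every point, and we prove matching limits on how large that change can be.

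\subsection{Paper outline}

Section~\ref{s:theory} defines the model class (\S\ref{s:class}) and states our results on nonidentifiability (\S\ref{s:two}), optimal estimation (\S\ref{s:minimax}), and longer time series (\S\ref{s:many}).
Section~\ref{s:examples} describes the two constructions, and Section~\ref{s:conclusion} discusses their limitations.
The proofs are in the supplement.

Matrices carry the operator norm. Positive constants $c,C,\eps_0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $d$ and on a ratio $r$ of diffusivities when one is fixed.

\section{Theory}
\label{s:theory}

\subsection{Model class}
\label{s:class}

We measure the drift by a rate $L>0$ and the population by a radius $R>0$.
A model is \emph{admissible} if $v$ is continuous and
\begin{equation}
    |v(x,t)-v(x',t)|\le L|x-x'|,\qquad \E|X_0|^4\le R^4,\qquad \|\D\|\le LR^2.
    \label{e:class}
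\end{equation}
The scale $LR^2$ is the diffusivity at which a restoring drift of rate $L$ holds a population at radius of order $R$.
The observer knows $v$ exactly, along with $L$ and $R$. Throughout,
\[
    \eps=L\dt,\qquad \ell=\log(1/\eps).
\]
We work with small $\eps$, so the snapshots are close together on the timescale of the drift.

\subsection{Nonidentifiability from two snapshots}
\label{s:two}

\begin{theorem}
\label{thm:example}
Let $d=1$ and $r>1$, and suppose $L\dt\le\eps_0$.
There are a smooth time-independent potential $u$ with $u(x)\to\infty$ as $|x|\to\infty$, a smooth positive density $p_0$ with exponentially decaying tails, and a number
\[
    \D_1\asymp \frac{R^2L^2\dt}{\log^3(1/(L\dt))}
\]
with the following property.
With drift $v=-u'$ and initial law $p_0$, the diffusivities $\D_1$ and $\D_2=r\D_1$ are both admissible and give the same law for $X_{\dt}$.
In addition, $\sup|v|\le LR$ and $\D_2\sup|v''|\le RL^2$.
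\end{theorem}

The two models give identical distributions of states and drift velocities at both times.
No estimator can be consistent for both, which answers Forrow's question in the negative.
By choosing $L$ and $R$, any two distinct positive diffusivities can be confused at any prescribed $\dt$, with $\sup|u''|$ as small as desired.

The tails of $p_0$ cannot be much lighter.
If $v$ is bounded and $p_0$ has all exponential moments, then Eq.~\eqref{e:SDE} gives
\[
    \left|\log\E e^{\xi\cdot X_{\dt}}-\log\E e^{\xi\cdot X_0}-\dt\,\xi^\top\D\xi\right|\le|\xi|\,\dt\sup|v|,
\]
and letting $|\xi|\to\infty$ identifies $\D$.

\subsection{Optimal estimation from two snapshots}
\label{s:minimax}

To match Theorem~\ref{thm:example}, an estimator must correct for displacements that depend on $\D$.
We replace the second moment $xx^\top$ by $xx^\top-xg(x)^\top-g(x)x^\top$, where $g$ is a regularized backward heat flow of the drift.
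Backward heat flow is stable only in a weak sense~\cite{John}, and the correction misses roughly the first fraction $1/\ell$ of the time interval.
The resulting error is unavoidable.

\begin{theorem}
\label{thm:minimax}
Let $d\ge1$, $n\ge1$, and $L\dt\le\eps_0$. Suppose we observe $n$ iid samples of $X_0$ and, independently, $n$ iid samples of $X_{\dt}$. Then
\begin{equation}
    \sup_v\ \inf_{\widetilde\D}\ \sup_{p_0,\D}\ \E\|\widetilde\D-\D\|
    \asymp R^2\min\left\{L,\ \frac{L^2\dt}{\log^3(1/(L\dt))}+\frac{1}{\dt\sqrt n}\right\},
    \label{e:minimax}
\end{equation}
where the suprema are over admissible models and the infimum is over estimators, which may depend on $v$.
The lower bound needs only smooth time-independent gradient drifts and isotropic $\D$.
\end{theorem}

The upper bound allows time-dependent drifts and anisotropic or singular $\D$.
For large $n$, Eq.~\eqref{e:minimax} is smallest when $L\dt\asymp n^{-1/4}(\log n)^{3/2}$, where it has order
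\[
    LR^2\,n^{-1/4}(\log n)^{-3/2}.
\]
The best rate available from Eq.~\eqref{e:forrow} is $n^{-1/4}$.

Forrow's assumptions differ from Eq.~\eqref{e:class}, since he allows $\D$ to vary and requires second derivatives of $v$.
The results can still be compared on a common class.
For $d=1$, constant $\D$, and time-independent $v$, the bias in his explicit bound~\cite[Theorem 2]{Forrow} has order
\[
    \left(C_v^2+C_xC_vC_{v_x}+C_\D C_{v_x}+C_xC_\D C_{v_{xx}}\right)\dt,
\]
where each constant is a moment bound for the indicated quantity over the observation interval.
On admissible models with $|v(0)|\le LR$ and $\D\sup|v''|\le RL^2$, this is $O(R^2L^2\dt)$.
Our lower bound uses only such models.
On this class, then, the first term of Eq.~\eqref{e:forrow} can be improved by a factor of order $\ell^3$ and no more, and the second term is already optimal until it exceeds the prior bound on $\D$.

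\subsection{Identifiability from longer time series}
\label{s:many}

If the drift may depend on time, as in~\cite{Forrow}, no number of equally spaced snapshots guarantees identifiability.

\begin{theorem}
\label{thm:periodic}
Let $d=1$ and $r>1$, and suppose $L\dt\le\eps_0$.
There are a smooth drift with period $\dt$ in time, a smooth positive density $p_0$ with exponentially decaying tails, and $\D_1\asymp R^2L^4\dt^3$ with the following property.
The diffusivities $\D_1$ and $r\D_1$ are both admissible, and both give $X_{j\dt}\sim p_0$ for every integer $j\ge0$.
\end{theorem}

Taking products gives isotropic examples in every dimension.
These diffusivities are much smaller than those in Theorem~\ref{thm:example}. One additional snapshot already forces them to be.

\begin{theorem}
\label{thm:three}
Let $d\ge1$ and $L\dt\le\eps_0$. Suppose two admissible models share $v$ and $p_0$ and have diffusion matrices $\D_1I$ and $\D_2I$ with $\D_1<\D_2$.
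If their laws agree at times $\dt$ and $2\dt$, then
\[
    \D_2\le CR^2L^4\dt^3.
\]
\end{theorem}

Among isotropic admissible models, three snapshots therefore identify every diffusivity above this threshold, and further snapshots improve the threshold by at most a constant factor.

\section{Examples}
\label{s:examples}

This section describes the constructions informally. The supplement makes them exact.

\subsection{A rippled potential well}

Choose units with $\dt=\D_1=1$. For a large wavenumber $k$ and a small fixed $a>0$, set
\begin{equation}
    h=\frac{e^{-k^2}}{k},\qquad \theta(x)=-\frac\pi2\tanh(hx),\qquad \gamma=1-\frac1r,\qquad \kappa=\frac{a^2}{2(r-1)}.
    \label{e:parameters}
\end{equation}
To leading order, the example in Theorem~\ref{thm:example} is
\[
    v(x)\approx\frac{\theta(x)}{k}+\frac{ak^2h}{\gamma}\sin(kx-\theta(x)),\qquad
    p_0(x)\propto(1+a\cos kx)\,e^{\int_0^xs},\qquad s\approx\kappa h\sin\theta .
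\]
The potential is a smoothed multiple of $|x|$ with a faint ripple. The population is a broad, striped cloud.

The ripple does two jobs.
First, the stripes decay like $e^{-\D k^2t}$, leaving different remnants under the two diffusivities. The ripple imprints stripes of size proportional to $1/\D$, which cancel that difference.
Second, while the original stripes survive, they sit where the ripple pushes outward.
They survive longer in the less diffusive population, which gains an extra outward displacement $(r-1)|s|$. This replaces its missing diffusive flux.

Since $L\asymp k^3h$ and $R\asymp1/h$, we have $\D_1\asymp R^2L^2/k^6$. The cubed logarithm comes from $k^2\approx\ell$.

\subsection{Outgoing waves}

The stripes above are gone by the second snapshot.
For Theorem~\ref{thm:periodic}, the drift must keep creating them, which it does with waves traveling away from the origin.
Waves of amplitude $\eps$ create stripes of amplitude $\eps$ and a net displacement of order $\eps^2$ per period.
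This balances the extra diffusion of a population of radius $R\asymp\eps^{-2}$, so $\D_1\asymp R^2\eps^4$.

\section{Conclusion}
\label{s:conclusion}

Exact velocities and unlimited cells do not always determine a constant diffusivity at finite spacing.
For Lipschitz drifts, two snapshots leave a worst-case error within a cubed logarithm of the bias in Forrow's bound.
For isotropic diffusion, a third snapshot reduces the worst-case ambiguity to order $\dt^3$.

These results have three limitations.
First, the examples are tuned to $\dt$, and $\sup|v''|$ is not bounded uniformly as $\dt\to0$. They say nothing against identifiability for a generic drift, or for one fixed smooth drift sampled finely enough.
Second, our estimator uses the exact drift and searches a net of matrices, so it is not practical in high dimension.
Third, Theorem~\ref{thm:periodic} uses a time-dependent drift and Theorem~\ref{thm:three} assumes isotropy. We do not know the sharp threshold for longer series when the drift is time-independent or $\D$ is anisotropic.

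\section{Supplement}

\subsection{Conventions}

Changes of length and time units preserve $L\dt$ and $\D\dt/R^2$, so we always take $\dt=1$.
In the two constructions we also take $\D_1=1$ and $\D_2=r$. In the other proofs we take $R=1$.

Both constructions produce smooth drifts with bounded spatial derivatives, together with classical solutions $p$ of Eq.~\eqref{e:FP} that decay exponentially along with their first two spatial derivatives.
Such a solution is the law of the SDE. Indeed, for $f\in C_c^\infty$, the backward equation and integration by parts show that $\int\E[f(X_T)\mid X_t=x]\,p(x,t)\dd x$ is constant for $t\le T$.

\subsection{Proof of Theorem~\ref{thm:example}}

\subsubsection{Reduction to a flux equation}

We seek densities proportional to $e^{\int_0^xs}q_j(x,t)$, $j=1,2$, with $q_j(0)=q_0=1+\phi$.
Writing $\nabla_s=\partial_x+s$, Eq.~\eqref{e:FP} becomes
\[
    \partial_tq_j=A_jq_j,\qquad A_jq=\nabla_s(\D_j\nabla_sq-vq).
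\]
Define the integrated fluxes and their difference by
\[
    J_j=(v-\D_j\nabla_s)\int_0^1q_j(t)\dd t,\qquad F(v,s,\phi)=J_1-J_2.
\]
Then
\begin{equation}
    F'+sF=q_2(1)-q_1(1).
    \label{e:flux}
\end{equation}
It suffices to find a zero of $F$ for which $e^{\int_0^xs}$ decays.

Let $\CC^m$ be the space of functions on $\R$ whose derivatives through order $m$ are bounded and uniformly continuous. We use the norms
\[
    \|f\|_{m,y}=\max_{i\le m}\sup_x\frac{|f^{(i)}(x)|}{1+|x-y|},\qquad
    \|f\|_m=\sup_y\|f\|_{m,y}=\max_{i\le m}\sup|f^{(i)}|.
\]
The argument $z=(v,s,\phi)$ lies in $\ZZ=\CC^2\times\CC^3\times\CC^0$, with corresponding norms $\|z\|_{\ZZ,y}$ and $\|z\|_\ZZ$.
No derivative of $\phi$ is measured, so $a\cos kx$ is small uniformly in $k$.

\begin{proof}[Proof of Theorem~\ref{thm:example}]
Fix a small $a>0$ depending on $r$, use the notation of Eq.~\eqref{e:parameters}, and let $k$ be large.
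Lemma~\ref{l:approximate} below gives an approximate zero of $F$ with $\phi=a\cos kx$.
Lemma~\ref{l:correction} makes it exact by changing $(v,s)$ by $O(h/k)$ in $\CC^2\times\CC^3$.
The resulting $v$ and $s$ have bounded derivatives of all orders and satisfy, uniformly in $x$,
\[
    v=\theta/k+O(k^2h),\qquad |v'|\le C_1k^3h,\qquad |v''|\le Ck^4h,\qquad s=\kappa h(\sin\theta+o(1)).
\]
For $|x|\ge1/h$, it follows that $v\operatorname{sign}x\le-c/k$ and $s\operatorname{sign}x\le-\kappa h/2$.
Hence $u=-\int_0^xv$ tends to infinity.
Since $|s|\le Ch$ everywhere, the density $p_0\propto(1+\phi)e^{\int_0^xs}$ is at most $Che^{-\kappa h|x|/2}$, and its fourth moment is at most $(C_2/h)^4$.
By Eq.~\eqref{e:flux}, the two laws agree at time $1$.

Choose $k$ so that $C_1k^3h=\eps$, which gives $k^2\asymp\ell$. Choose the length unit so that $R=C_2/h$. Then
\[
    \frac{\D_1\dt}{R^2}=\frac{h^2}{C_2^2}\asymp\frac{\eps^2}{\ell^3}.
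\]
In these units $LR\asymp k^3$, $RL^2\asymp k^6h$, and $LR^2\asymp k^3/h$. For large $k$, these exceed $\sup|v|$, $r\sup|v''|$, and $r$, respectively.
\end{proof}

\subsubsection{Regularity and correction}

\begin{lemma}[Regularity and locality]
\label{l:regular}
On a ball about $0$ in the complexification of $\ZZ$, $F$ is a bounded analytic map into $\CC^4$. For $z,\tilde z$ in that ball and all $y\in\R$,
\begin{equation}
    \|F(z)-F(\tilde z)\|_{4,y}\le C\|z-\tilde z\|_{\ZZ,y}.
    \label{e:local}
\end{equation}
\end{lemma}

\begin{proof}
Call a map from the ball into $\CC^m$ \emph{$m$-regular} if it is bounded and analytic and satisfies Eq.~\eqref{e:local} with $m$ in place of $4$.
Sums and products of $m$-regular maps are $m$-regular. If $f$ and $\partial_xf$ are $m$-regular, then $f$ is $(m+1)$-regular.

Let $\lambda$ lie in the sector $|\arg(\lambda-1)|\le3\pi/4$.
The operator $(\lambda-\D_j\partial_x^2)^{-1}$ is convolution with
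\[
    K(x)=\frac{e^{-\sqrt{\lambda/\D_j}\,|x|}}{2\sqrt{\D_j\lambda}},\qquad\text{and}\qquad
    \int(1+|x|)\left(|\lambda K|+|K'|\right)\dd x\le C.
\]
It therefore maps $\CC^0$ to $\CC^0$ with norm at most $C/|\lambda|$. By the resolvent equation, it maps $\CC^0$ to $\CC^2$ with norm at most $C$.
These bounds hold in the plain norms and in each weighted norm.
The perturbation
\[
    V_j=A_j-\D_j\partial_x^2=(2\D_js-v)\partial_x+\D_j(s'+s^2)-v'-sv
\]
maps $\CC^2$ to $\CC^0$ with norm $O(\|z\|_\ZZ)$, again in all these norms.
On a small ball, a Neumann series shows that $(\lambda-A_j)^{-1}$ is analytic in $z$ and obeys the same bounds as the unperturbed resolvent.
The identity
\[
    (\lambda-A_j)^{-1}q_0-(\lambda-\tilde A_j)^{-1}\tilde q_0
    =(\lambda-A_j)^{-1}\left[\phi-\tilde\phi+(V_j-\tilde V_j)(\lambda-\tilde A_j)^{-1}\tilde q_0\right]
\]
then shows that $(\lambda-A_j)^{-1}q_0$ is $2$-regular, uniformly in $\lambda$.

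The resolvent bound also implies that $A_j$ generates an analytic semigroup~\cite[Chapter 2]{Lunardi}.
The functions $\int_0^1q_j\dd t$, $q_j(1)$, and $A_jq_j(1)$ are the integrals of $(2\pi i)^{-1}(\lambda-A_j)^{-1}q_0$ along the boundary of the sector against $e^\lambda/\lambda$, $e^\lambda$, and $\lambda e^\lambda$.
All three are therefore $2$-regular, and $F$ is $1$-regular.
Since $\D_jq_j(1)''=A_jq_j(1)-V_jq_j(1)$ is $1$-regular, $q_j(1)$ is $3$-regular.
Three applications of Eq.~\eqref{e:flux} now show that $F$ is $4$-regular.
\end{proof}

After shrinking the ball, Cauchy's estimates also bound the second Fr\'echet derivative of $F$.

\begin{lemma}[Correction]
\label{l:correction}
For every sufficiently small real $z=(v,s,\phi)\in\ZZ$, there are real $v_*,s_*$ with
\[
    F(v_*,s_*,\phi)=0,\qquad \|v_*-v\|_2+\|s_*-s\|_3\le C\|F(z)\|_4.
\]
If $v,s,\phi$ have bounded derivatives of all orders, so do $v_*,s_*$.
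\end{lemma}

\begin{proof}
At $z=0$ we have $q_j=1$ and $F=0$.
The first variation of the flux $vq_j-\D_j\nabla_sq_j$ in a direction $(v,s,0)$ solves the heat equation with diffusivity $\D_j$ and initial value $v-\D_js$.
So the derivative of $F$ at $0$ acts on $v$ and $s$ by the Fourier multipliers
\[
    m_v(\xi)=\int_0^1\left(e^{-t\xi^2}-e^{-rt\xi^2}\right)\dd t=\frac{\gamma-e^{-\xi^2}+e^{-r\xi^2}/r}{\xi^2},\qquad
    m_s(\xi)=\frac{e^{-\xi^2}-e^{-r\xi^2}}{\xi^2}.
\]
Both are smooth, $m_v$ is positive away from $0$, and $m_s$ is positive everywhere.

Take an even $\chi\in C_c^\infty$ equal to $1$ near $0$. Define $Tg\in\ZZ$ by applying the multipliers $(1-\chi)/m_v$, $\chi/m_s$, and $0$ to $g$.
The first is $\xi^2/\gamma$ plus a Schwartz function, and the second is Schwartz.
Thus $T:\CC^4\to\ZZ$ is a bounded right inverse of the derivative.

For small $z$, the map $g\mapsto g-F(z+Tg)$ is a $\frac12$-contraction of a fixed small ball in $\CC^4$.
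Its fixed point satisfies $\|g(z)\|_4\le2\|F(z)\|_4$, and $z+Tg(z)$ is the required zero.
The map $z\mapsto g(z)$ is smooth by the implicit function theorem and commutes with translations by uniqueness.
If $z$ has bounded derivatives of all orders, then $y\mapsto z(\cdot+y)$ is a smooth curve in $\ZZ$.
Its image is a smooth curve in $\CC^4$, so $g(z)$ has bounded derivatives of all orders.
\end{proof}

\subsubsection{An approximate solution}

\begin{lemma}[Approximate solution]
\label{l:approximate}
Fix a sufficiently small $a>0$ and use the notation of Eq.~\eqref{e:parameters}. As $k\to\infty$, there are real $v,s$ with bounded derivatives of all orders such that
\begin{gather*}
    \|v-\theta/k\|_m=O(k^{2+m}h)\quad(m=0,1,2),\qquad \|s\|_3=O(h),\qquad \|s-\kappa h\sin\theta\|_0=o(h),\\
    \|F(v,s,a\cos kx)\|_4=O(h/k).
\end{gather*}
\end{lemma}

\begin{proof}
We first treat $\theta\in[-\pi/2,\pi/2]$ as a constant. All estimates are uniform in $\theta$. Set $\bar v=\theta/k$, $\mu_j=\D_jk^2+i\theta$, and
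\begin{align*}
    M&=\int_0^1\left(e^{-\mu_1t}-e^{-\mu_2t}\right)\dd t=\gamma k^{-2}(1+o(1)),\\
    N&=\frac{e^{-\mu_1}-e^{-\mu_2}}{ik}=-ihe^{-i\theta}(1+o(1)).
\end{align*}
At $(\bar v,0,a\cos kx)$ the solutions are $q_j=1+a\re(e^{-\mu_jt+ikx})$.
Both $J_j$ have mean $\bar v$ over a spatial period, so by Eq.~\eqref{e:flux} the value of $F$ is
\[
    F_0=-a\re(Ne^{ikx}).
\]

Perturb $v$ by $\tilde v=\re(be^{ikx})$ and $s$ by a constant $\bar s$, where $b=O(k^2h)$ and $\bar s=O(h)$.
The first variations $w_j$ of $q_j$ satisfy $w_j(0)=0$ and
\begin{equation}
    \partial_tw_j=\D_jw_j''-\bar vw_j'-(\tilde vq_j)'+\bar s(2\D_jq_j'-\bar vq_j).
    \label{e:variation}
\end{equation}
Let $F_1$ be the first variation of $F$. The variation of $J_j$ is
\[
    \int_0^1\left(\tilde vq_j+\bar vw_j-\D_jw_j'-\D_j\bar sq_j\right)\dd t.
\]
The mean of $w_j$ is $-\bar v\bar st$ for both $j$, so the mean of $F_1$ is $\frac a2\re(\overline{b}M)+(r-1)\bar s$.

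For the oscillating part, solve Eq.~\eqref{e:variation} mode by mode:
\[
    w_j(1)=-\bar v\bar s-\re\left(ikbe^{ikx}\int_0^1e^{-\mu_jt}\dd t\right)+\tilde w_j.
\]
Here $\tilde w_j$ is the response to the forcing terms that contain $q_j-1$.
Those terms have frequencies $\pm k$ and $\pm2k$ and size $O(k^3he^{-k^2t})$, and these modes are damped at rate at least $k^2$.
The Fourier coefficients of $\tilde w_j$ are therefore $O(k^3he^{-k^2})=O(k^4h^2)$.
By Eq.~\eqref{e:flux}, $F_1'=w_2(1)-w_1(1)-\bar sF_0$. So the mean-zero part of $F_1$ is $\re(bMe^{ikx})+O(k^7h^2)$ in $\CC^4$.

The perturbation has norm $O(k^4h)$ in $\ZZ$. For $z_\theta=(\bar v+\tilde v,\bar s,a\cos kx)$, Taylor's theorem gives
\[
    F(z_\theta)=\re\left((bM-aN)e^{ikx}\right)+\frac a2\re(\overline{b}M)+(r-1)\bar s+O(k^8h^2)\quad\text{in }\CC^4.
\]
The explicit terms vanish if we choose
\[
    b(\theta)=\frac{aN}{M},\qquad
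    \bar s(\theta)=-\kappa\re\left(\overline{N}M/\overline{M}\right)=\kappa h(\sin\theta+o(1)).
\]
Each $\theta$-derivative of $M$ is $O(k^{-2})$, and each $\theta$-derivative of $N$ is $O(h)$.
Hence $b$ and its $\theta$-derivatives are $O(k^2h)$, while $\bar s$ and its $\theta$-derivatives are $O(h)$.

Now let $\theta=\theta(x)$ vary as in Eq.~\eqref{e:parameters}, and define $z(x)=z_{\theta(x)}(x)$.
Its components $v$ and $s$ satisfy the stated bounds.
Since $|\theta(x)-\theta(y)|\le Ch|x-y|$ and each derivative of $\theta$ is $O(h)$,
\[
    \|z-z_{\theta(y)}\|_{\ZZ,y}\le Ch\left(1/k+k^4h\right).
\]
By Eq.~\eqref{e:local}, $\|F(z)\|_{4,y}\le\|F(z_{\theta(y)})\|_4+Ch/k=O(h/k)$. Taking the supremum over $y$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}

\subsubsection{Notation}
\label{s:notation}

With $\dt=R=1$, the drift $v_t=v(\cdot,t)$ is $\eps$-Lipschitz, $\|\D\|\le\eps$, and the claimed rate is $\min\{\eps,\eps^2/\ell^3+n^{-1/2}\}$.
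For the upper bound, we subtract the known deterministic trajectory starting at the origin, so that $v_t(0)=0$.

Let $\Phi_t$ be the flow of $v$ from time $0$.
By Gr\"onwall's inequality, the flow map $\Psi$ between any two times in $[0,2]$ fixes $0$ and has $\Lip(\Psi-\mathrm{id})\le C\eps$.
So for Lipschitz $f$ and a finite signed measure $\mu$ with finite first moment,
\begin{equation}
    |\mu*(f\circ\Psi)-(\mu*f)\circ\Psi|\le C\eps\Lip(f)\int|z|\dd|\mu|(z).
    \label{e:commutator}
\end{equation}

For admissible $\D$ and $\D'$, write $\sigma=\sqrt{2\D}$, $\sigma'=\sqrt{2\D'}$, and
\[
    \rho=\max(\|\sigma\|,\|\sigma'\|)\le\sqrt{2\eps},\qquad \zeta=\|\sigma-\sigma'\|\le\sqrt{2\|\D-\D'\|}.
\]
The last inequality is the standard perturbation bound for matrix square roots~\cite[Theorem X.1.1]{Bhatia}. Define
\begin{align*}
    P^\D f(x)&=\E[f(X_1)\mid X_0=x], & Q&=P^\D-P^{\D'},\\
    H^\D_tf(x)&=\E f(x+\sigma B_t), & W_t&=H^\D_t-H^{\D'}_t.
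\end{align*}

\subsubsection{Risk bounds}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Lower bound.}
Apply Theorem~\ref{thm:example} with $r=2$ and radius $1/\sqrt d$ independently in each coordinate.
This gives two admissible isotropic models with the same drift and the same data distribution, so the risk is at least $c\eps^2/\ell^3$.

Next take $v=0$, $p_0=\mathcal N(0,I/(2d))$, and $\D\in\{0,\tau I\}$ with $\tau=c\min(\eps,n^{-1/2})$.
The Kullback--Leibler divergence between the data distributions is at most $Cn\tau^2$.
For small $c$, Pinsker's inequality bounds their total variation distance by $1/2$, and Le Cam's two-point bound gives risk at least $\tau/8$.
The larger of the two lower bounds has the claimed order.

\emph{Upper bound.}
We use a minimum distance estimator with one test function for each pair of candidates, following Yatracos~\cite{Yatracos}.
Let $\mathcal K$ be an $\eps^6$-net of the admissible matrices, contained in that set, with $\log|\mathcal K|\le C\ell$.
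Let $\mathcal F$ consist of the functions that Lemma~\ref{l:test} assigns to pairs in $\mathcal K$.
For samples $X_{0,i}$ and $X_{1,i}$, set
\[
    Z(\D',f)=\frac1n\sum_{i=1}^n\left(f(X_{1,i})-P^{\D'}f(X_{0,i})\right),\qquad
    \widetilde\D\in\argmin_{\D'\in\mathcal K}\ \max_{f\in\mathcal F}\|Z(\D',f)\|.
\]
Let $\D$ be the true matrix. The mean of $Z(\D',f)$ is $m(\D',f)=\int(P^\D-P^{\D'})f\dd p_0$. Define $\eta=\max_{\mathcal K\times\mathcal F}\|Z-m\|$.

By Lemma~\ref{l:test} and Eq.~\eqref{e:paths}, every $f$ and $P^{\D'}f$ equals $xx^\top$ plus a remainder bounded by $C\eps^{3/4}(1+|x|^2)$.
Both sampled laws have bounded fourth moments, so the term $xx^\top$ contributes $O(n^{-1/2})$ to $\E\eta$.
For $N$ functions bounded in absolute value by a function $G$, symmetrization and Hoeffding's inequality bound the expected largest sampling error by $C\|G\|_{L^2}\sqrt{\log(2N)/n}$.
Applying this to the entries of the remainders gives
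\[
    \E\eta\le C\left(1+\eps^{3/4}\sqrt\ell\right)n^{-1/2}\le Cn^{-1/2}.
\]

Choose $\D_*\in\mathcal K$ within $\eps^6$ of $\D$.
Each $f\in\mathcal F$ satisfies $\|f(x)-f(x')\|\le C(1+|x|+|x'|)|x-x'|$, so Eq.~\eqref{e:paths} gives $\|m(\D_*,f)\|\le C\eps^3$.
The definition of $\widetilde\D$ then gives $\|m(\widetilde\D,f)\|\le2\eta+C\eps^3$ for every $f\in\mathcal F$.
Take the function assigned to $(\D_*,\widetilde\D)$, subtract the two values of $m$, and write $\Delta=\|\D_*-\widetilde\D\|$. Lemma~\ref{l:test} yields
\[
    2\Delta\le2\eta+C\eps\ell^{-3/2}\sqrt\Delta+C\eps^{9/4}.
\]
Therefore $\Delta\le C(\eta+\eps^2/\ell^3)$. Together with $\|\D-\D_*\|\le\eps^6$ and the trivial bound $\|\widetilde\D-\D\|\le2\eps$, this proves the theorem.
\end{proof}

\subsubsection{Corrected second moments}

\begin{lemma}[Test function]
\label{l:test}
For admissible $\D,\D'$, there is $g:\R^d\to\R^d$, independent of $p_0$, with $|g(0)|+\Lip(g)\le C\eps^{3/4}$ such that $f(x)=xx^\top-xg(x)^\top-g(x)x^\top$ satisfies
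\[
    \|Qf(x)-2(\D-\D')\|\le C(1+|x|)\left(\eps\ell^{-3/2}\|\D-\D'\|^{1/2}+\eps^{9/4}\right).
\]
\end{lemma}

\begin{proof}
Take $\nu_t$ from Lemma~\ref{l:heat} with $\Lambda=\ell/24$, so that $e^{6\Lambda}=\eps^{-1/4}$. The function
\[
    g=\int_0^1(\nu_t*v_t)\circ\Phi_t\circ\Phi_1^{-1}\dd t
\]
has the stated size. Let $y$ and $b$ be as in Lemma~\ref{l:expansions}.
Part (c) of that lemma, Eq.~\eqref{e:commutator} applied to the kernel of $W_1$, and $\rho\le\sqrt{2\eps}$ give
\begin{align*}
    b(x)&=\int_0^1(W_tv_t)(\Phi_t(x))\dd t+O(\eps^{5/2}),\\
    Qg(x)&=\int_0^1\big(W_1(\nu_t*v_t)\big)(\Phi_t(x))\dd t+O(\eps^{9/4}).
\end{align*}
By Lemma~\ref{l:heat},
\[
    |b-Qg|\le C\eps\zeta\int_0^1\sqrt t\,e^{-t\Lambda/4}\dd t+C\eps^{9/4}\le C\eps\zeta\ell^{-3/2}+C\eps^{9/4}.
\]
Parts (a) and (b) of Lemma~\ref{l:expansions} give
\[
    Qf(x)-2(\D-\D')=y(b-Qg)^\top+(b-Qg)y^\top+O\left((1+|x|)\eps^{5/4}\zeta\right).
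\]
The result follows from $|y|\le C|x|$ and the bound on $\zeta$.
\end{proof}

\begin{lemma}[Moment expansions]
\label{l:expansions}
Let $X,X'$ solve the SDE from $x$ with matrices $\D,\D'$ and the same Brownian motion. Set
\[
    y=\Phi_1(x),\qquad b(x)=\E(X_1-X_1')=\int_0^1\E\left[v_t(X_t)-v_t(X_t')\right]\dd t.
\]
\begin{enumerate}
\item[(a)] $|b|\le C\eps\zeta$ and $Q[xx^\top]=2(\D-\D')+yb^\top+by^\top+O(\eps\rho\zeta)$.
\item[(b)] If $|g(0)|+\Lip(g)\le G$, then $Q[xg^\top]=y(Qg)^\top+O\big(G\zeta(\rho+\eps+\eps|x|)\big)$.
\item[(c)] For Lipschitz $f$ and $t\le1$,
\[
    \E f(X_t)-\E f(X_t')=(W_tf)(\Phi_t(x))+O(\eps\rho\Lip f).
\]
If both matrices are isotropic, the error is $O(\eps\zeta\Lip f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B^*=\sup_{t\le1}|B_t|$. Define $Y_t$ by the first identity below, and $Y_t'$ likewise. Gr\"onwall's inequality gives
\begin{equation}
    X_t=\Phi_t(x)+\sigma B_t+Y_t,\qquad |Y_t|,|Y_t'|\le C\eps\rho B^*,\qquad |Y_t-Y_t'|\le C\eps\zeta B^*.
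    \label{e:paths}
\end{equation}
Put $U=X_1-y$ and $U'=X_1'-y$. Then $|U|,|U'|\le C\rho B^*$ and $|U-U'|\le C\zeta B^*$.

For (a), note that $b=\E(Y_1-Y_1')$. In $\E(UU^\top-U'U'^\top)$, the purely Brownian terms give $2(\D-\D')$, and the differences of the terms containing $Y_1$ or $Y_1'$ are $O(\eps\rho\zeta)$.
Part (b) follows from the identity
\[
    Q[xg^\top]-y(Qg)^\top=b\,g(y)^\top+\E(U-U')(g(y+U)-g(y))^\top+\E\,U'(g(y+U)-g(y+U'))^\top.
\]
The first claim in (c) is immediate from Eq.~\eqref{e:paths}.

For the second claim, we may assume $\sigma=\rho I$ and $\sigma'=\rho'I$ with $\rho>\rho'$. Let $\tilde B_t=(X_t-\Phi_t(x))/\rho$. Then
\[
    X_t'-\Phi_t(x)-\rho'\tilde B_t=Y_t'-Y_t+(\zeta/\rho)Y_t=O(\eps\zeta B^*).
\]
It remains to compare $\E\varphi(\tilde B_t)$ with $\E\varphi(B_t)$, where
\[
    \varphi(z)=f(\Phi_t(x)+\rho z)-f(\Phi_t(x)+\rho'z),\qquad |\varphi(z)|\le\zeta|z|\Lip f.
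\]
The process $\tilde B$ has unit noise and a Lipschitz drift bounded by $\eps|z|$.
For small $\eps$, Novikov's condition holds, and Girsanov's theorem gives its law a density $\mathcal E$ with respect to Wiener measure.
Cauchy--Schwarz, applied to the exponential formula for $\mathcal E$, gives
\[
    \E\mathcal E^2\le\left(\E e^{6\eps^2(B^*)^2}\right)^{1/2}\le1+C\eps^2.
\]
Thus $\E(\mathcal E-1)^2\le C\eps^2$, and $|\E[(\mathcal E-1)\varphi(B_t)]|\le C\eps\zeta\Lip f$.
\end{proof}

\subsubsection{Regularized backward heat flow}

We will use the function
\begin{equation}
    \psi_t(z)=\frac{1-e^{-tz}}{e^z-1},\qquad |\psi_t^{(j)}(z)|\le C_je^{-z}\quad(z\in\R,\ 0\le t\le1).
    \label{e:psi}
\end{equation}
The bounds follow from the quotient rule for $|z|\ge1$ and from smoothness in $(t,z)$ for $|z|\le1$.

\begin{lemma}[Backward heat flow]
\label{l:heat}
For $\Lambda\ge1$ and $0<t\le1$, there is a signed measure $\nu_t$ on $\R^d$ with $\int(1+|z|)\dd|\nu_t|\le Ce^{6\Lambda}$ such that, for all Lipschitz $f$,
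\[
    \sup|W_tf-W_1(\nu_t*f)|\le C\zeta\sqrt t\,e^{-t\Lambda/4}\Lip f.
\]
\end{lemma}

\begin{proof}
To make the constants independent of the matrices, we first work on $\R^{2d}$ with frequencies $(\omega,\omega')$. Put $a=|\omega|^2$ and $b=|\omega'|^2$.
Give the Fourier transform of a measure $\nu$ the norm $\int(1+|z|)\dd|\nu|$.
This norm is submultiplicative. It is bounded by finitely many Schwartz seminorms on $\R^{2d}$, or on $\R^d$ for a function of only one of $\omega,\omega'$.

Let $\chi$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Write $\chi_a=\chi(a/\Lambda)$ and $\chi_b=\chi(b/\Lambda)$.
The functions $\chi_a,\chi_b,e^{-ta},e^{-tb}$ have norms at most $C$. Consider
\[
    h_t=\frac{e^{-ta}-e^{-tb}}{e^{-a}-e^{-b}}=e^a\left(e^{-ta}-e^{-tb}\right)+e^{(1-t)a}\psi_t(b-a).
\]
The function $\chi_ae^a$ has Schwartz seminorms $O(e^{6\Lambda})$ on $\R^d$.
So does $\chi_ae^{(1-t)a}\psi_t(b-a)$ on $\R^{2d}$, by Eq.~\eqref{e:psi} and the inequality $e^{2a-b}\le e^{6\Lambda}e^{-a-b}$ for $a\le2\Lambda$.
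Hence $\chi_ah_t$ has norm $O(e^{6\Lambda})$. By symmetry so does $\chi_bh_t$, and therefore so does
\[
    \hat\nu_t=\big(\chi_a+(1-\chi_a)\chi_b\big)h_t.
\]

The remainder factors as
\begin{gather*}
    e^{-ta}-e^{-tb}-(e^{-a}-e^{-b})\hat\nu_t=\left(e^{-ta/2}-e^{-tb/2}\right)\hat\mu_t,\\
    \hat\mu_t=\left(e^{-ta/2}+e^{-tb/2}\right)(1-\chi_a)(1-\chi_b).
\end{gather*}
The measure $\mu_t$ has a finite first moment, and we claim its total variation is at most $Ce^{-t\Lambda/4}$.
This is clear for $t\Lambda\le1$.
Otherwise, rescale frequencies by $\sqrt t$, which preserves total variation.
The factor $e^{-ta/2}(1-\chi_a)$ becomes $e^{-|\omega|^2/2}(1-\chi(|\omega|^2/(t\Lambda)))$, whose Schwartz seminorms are $O(e^{-t\Lambda/4})$. The same holds with $b$ in place of $a$, proving the claim.

Push both measures forward under $(z,z')\mapsto\D^{1/2}z+\D'^{1/2}z'$.
Their bounds persist, and now $a=\xi^\top\D\xi$ and $b=\xi^\top\D'\xi$.
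The factorization becomes $W_tf-W_1(\nu_t*f)=\mu_t*W_{t/2}f$.
Finally, $|W_{t/2}f|\le\zeta\,\E|B_{t/2}|\Lip f$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:periodic}}

We use a coordinate $y$ that follows the quantiles of the first population.
In this coordinate, the requirement that both populations have the same drift is a linear ordinary differential equation. Primes denote $\partial_y$.

\begin{proof}[Proof of Theorem~\ref{thm:periodic}]
For small $\eta>0$, set
\[
    \beta=\frac{2r}{r-1},\qquad \lambda=\frac{\pi(\beta-1)\eta^2}{r-1},\qquad w(y)=\frac{\lambda}{\pi\cosh\lambda y},\qquad \tau(y)=\tanh\lambda y.
\]
Then $w$ is a probability density with $w'=-\lambda\tau w$. With $\vartheta=2\pi t$, define
\[
    f=\eta\left[(\cos\vartheta-1)\sin y-\tau\sin\vartheta\cos y\right]-\tfrac12(\beta-1)\eta^2\tau\sin\vartheta,\qquad
    g=1+\frac{(wf)'}{w}.
\]
We have $g=1+O(\eta)$, and $g=1$ at integer times.
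Lemma~\ref{l:metric} provides a smooth function $\alpha(y,t)$, periodic in $t$, such that
\begin{equation}
    (\alpha w^2g^\beta)'=\frac{2}{r-1}\,w^2g^{\beta-1}\partial_tf
    \label{e:ode}
\end{equation}
and $\alpha-1$ is $O(\eta)$ together with each of its derivatives.
Define a change of variables $x=x(y,t)$, two densities, and a drift by
\[
    x=\int_0^y\alpha^{-1/2}\dd y,\qquad p_1=w\sqrt\alpha,\qquad p_2=gp_1,\qquad v=\partial_tx+\partial_x\log p_1.
\]

The mass of $p_1$ to the left of $x(y,t)$ is $\int_{-\infty}^yw$. The corresponding mass of $p_2$ is $\int_{-\infty}^yw+wf$.
Equation~\eqref{e:FP} holds for $p_j$ if this mass changes, at fixed $y$, at the rate $p_j(\partial_tx-v+\D_j\partial_x\log p_j)$.
For $j=1$, both rates are zero. For $j=2$, since $\partial_x=\sqrt\alpha\,\partial_y$, the condition is
\[
    \partial_tf=g\alpha\left[r\frac{g'}{g}+(r-1)\left(\frac{w'}{w}+\frac{\alpha'}{2\alpha}\right)\right].
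\]
Multiplying by $2w^2g^{\beta-1}/(r-1)$ turns this into Eq.~\eqref{e:ode}.
So both densities solve their Fokker--Planck equations. They are periodic in $t$ and coincide at integer times.

The drift satisfies
\[
    \partial_xv=\sqrt\alpha\left[\partial_t\alpha^{-1/2}+\left(\sqrt\alpha\left(\frac{\alpha'}{2\alpha}-\lambda\tau\right)\right)'\right],
\]
so $|\partial_xv|\le C_1\eta$, and its higher spatial derivatives are bounded.
The common initial density has exponential tails and fourth moment at most $(C_2/\lambda)^4$.
Take $\eta=\eps/C_1$ and choose the length unit so that $R=C_2/\lambda$.
Then $\D_1\dt/R^2\asymp\eps^4$, and both diffusivities are admissible for small $\eps$.
\end{proof}

\begin{lemma}[Change of coordinates]
\label{l:metric}
Equation~\eqref{e:ode} has a smooth solution with period $1$ in $t$ such that $\alpha-1$ and each of its derivatives in $(y,t)$ are $O(\eta)$ uniformly.
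\end{lemma}

\begin{proof}
Define $\Gamma=\alpha g^\beta$ by
\[
    \Gamma(y,t)=-\frac{2}{(r-1)w(y)^2}\int_y^\infty w^2g^{\beta-1}\partial_tf.
\]
This solves Eq.~\eqref{e:ode}. The integrand is odd in $y$, so $\Gamma$ is even, and we may assume $y\ge0$. We have
\begin{align*}
    g-1&=\eta\left[(\cos\vartheta-1)\cos y+\tau\sin\vartheta\sin y\right]+O(\eta^3),\\
    \partial_tf&=-2\pi\eta\left[\sin\vartheta\sin y+\tau\cos\vartheta\cos y\right]-\pi(\beta-1)\eta^2\tau\cos\vartheta.
\end{align*}
At order $\eta^2$, the part of $(g-1)\partial_tf$ that does not oscillate in $y$ is $-\pi\eta^2\tau(1-\cos\vartheta)$. Therefore
\[
    g^{\beta-1}\partial_tf=-(r-1)\lambda\tau+\sum_{m=\pm1,\pm2}c_m(\tau,t)e^{imy}+O(\eta^3),
\]
where the $c_m$ are polynomials in $\tau$ with smooth periodic coefficients of size $O(\eta)$. The expansion may be differentiated.

The first term contributes exactly $1$ to $\Gamma$, because $(w^2)'=-2\lambda\tau w^2$.
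For $y\ge0$ we have $\int_y^\infty w^2\le w(y)^2/\lambda$, so the remainder contributes $O(\eta^3/\lambda)=O(\eta)$.
Each oscillating term contributes $O(\eta)$ after one integration by parts, since $|(w^2c_m)'|\le C\eta\lambda w^2$.
The same argument bounds the time derivatives of $\Gamma$ by $O(\eta)$.
The remaining derivatives follow by induction from
\[
    \Gamma'=2\lambda\tau\Gamma+\frac{2}{r-1}g^{\beta-1}\partial_tf.
\]
Since $g-1$ and its derivatives are $O(\eta)$, the bounds pass to $\alpha=\Gamma g^{-\beta}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:three}}

By time $1$, diffusion has smoothed the population, so the backward heat flow for the second interval needs no cutoff.

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Use the notation of \S\ref{s:notation} with $\D=\D_2I$ and $\D'=\D_1I$. Set
\[
    \Delta=\D_2-\D_1\ge\rho\zeta/2,\qquad \eta=\eps\rho\zeta+\eps^2\zeta.
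\]
It suffices to prove $\Delta\le C\eta$. Dividing by $\zeta>0$ then gives $\rho\le C\eps^2$ for small $\eps$, and hence $\D_2\le C\eps^4$.

For $t\le1$, the kernel of $W_t$ has total variation at most $C\zeta/\rho$ and first absolute moment at most $C\zeta$.
This is immediate if $\zeta\ge\rho/2$. Otherwise it follows by differentiating the Gaussian density in its standard deviation.
Let $\Psi_t$ be the flow from time $1$ to time $1+t$, and define
\[
    b_0=\int_0^1(W_tv_{1+t})\circ\Psi_t\dd t,\qquad b_1=\int_0^1(H^\D_1W_tv_{1+t})\circ\Psi_t\dd t.
\]
Each $W_tv_{1+t}$, and hence $b_0$, is bounded by $C\eps\zeta$ and has Lipschitz constant at most $C\eps\zeta/\rho$.

Let $\bar p$ be the common law at time $1$.
Apply parts (a) and (c) of Lemma~\ref{l:expansions} on the interval $[1,2]$, take the trace, and use $\Psi_1(x)=x+O(\eps|x|)$.
Since the second moments agree at time $2$, integration against $\bar p$ gives
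\begin{equation}
    0=2d\Delta+2\int x\cdot b_0(x)\dd\bar p+O(\eta).
    \label{e:second_interval}
\end{equation}
Now represent $\bar p$ as the law of $X_1$ under the larger matrix $\D$.
With $y=\Phi_1(x)$, Eqs.~\eqref{e:paths} and~\eqref{e:commutator} give
\begin{equation}
    \int x\cdot b_0(x)\dd\bar p=\int y\cdot H_1^\D b_0(y)\dd p_0(x)+O(\eta)=\int y\cdot b_1(y)\dd p_0(x)+O(\eta).
    \label{e:smoothing}
\end{equation}

Let $\nu_t$ have Fourier transform $e^{-t\D_1|\xi|^2}\psi_t(\Delta|\xi|^2)$.
Comparing Fourier multipliers shows that $W_1(\nu_t*f)=H_1^\D W_tf$.
By Eq.~\eqref{e:psi}, $\psi_t(|\xi|^2)$ is Schwartz uniformly in $t$. Since $\Delta\le1$, rescaling gives $\int(1+|z|)\dd|\nu_t|\le C$.
Thus
\[
    g=\int_0^1(\nu_t*v_{1+t})\circ\Psi_t\dd t
\]
satisfies $|g(0)|+\Lip(g)\le C\eps$.
Lemma~\ref{l:expansions}(c) and Eq.~\eqref{e:commutator} give $Qg(x)=b_1(y)+O(\eps^2\zeta)$, and Lemma~\ref{l:expansions}(b) then gives
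\[
    Q[x\cdot g](x)=y\cdot b_1(y)+O\big((1+|x|)\eta\big).
\]
The left side integrates to zero against $p_0$ because the laws agree at time $1$.
So the integrals in Eq.~\eqref{e:smoothing} are $O(\eta)$, and Eq.~\eqref{e:second_interval} yields $\Delta\le C\eta$.
\end{proof}

\end{document}
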